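# THE PROJECTION COMPLEXITY OF TOTAL VARIATION MINIMIZATION UNDER A GENERAL CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss, Blanc-Féraud and Aubert showed that the total variation of an image with $n$ pixels can be minimized over a convex set $K\subset[0,1]^n$, to precision $\epsilon$, with $O(n/\epsilon)$ Euclidean projections on $K$. We determine how far this can be improved for square images. We consider all deterministic methods that access $K$ only through its projector and return a point of $K$. Every other computation is free. For $n\ge18^2$ and $0<\epsilon\le n$, the optimal number of projections is of order $n\log(1+1/\epsilon)$. For $1\ll\epsilon\ll n$ it is equivalent to $n/(\sqrt2\,\epsilon)$, so their guarantee can be improved by a factor 8 and no more. For strongly convex data terms accessed through $o(n)$ proximal calls, their dual scheme is asymptotically within a factor 4 of the best deterministic method.

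**Key words.** total variation minimization, Euclidean projection, lower bounds, Nesterov scheme, primal-dual scheme, complexity.

**AMS subject classifications.** 65K05, 68Q25, 68U10, 90C25

## 1. Introduction.

We study the cost of solving

$$\min_{u\in K}J(u),\qquad J(u)=\|\nabla u\|_1, \tag{1.1}$$

where $J$ is the discrete isotropic total variation of an image with $n=\nu^2$ pixels, and $K\subset[0,1]^n$ is closed and convex.

In [15], Weiss, Blanc-Féraud and Aubert treat many restoration models with one algorithm, based on Nesterov's smoothing [11]. The model enters only through the projector $\Pi_K$. Started from $\Pi_K(\frac12\mathbf 1)$, the algorithm is guaranteed to reach precision $\epsilon$ after about $2\sqrt2\,n/\epsilon$ iterations [15, Proposition 5.3], that is, $4\sqrt2\,n/\epsilon$ projections.

Nesterov's scheme is optimal over a class of unknown objectives. In (1.1), however, the objective is one explicit function, and a method could exploit it by exact proximal steps or in any other way. We therefore make all work on $J$ free and count only the projections. Let $\mathcal E(n,N)$ be the best worst-case precision of a deterministic method using $N$ projections. Let $N(\epsilon)$ be the least $N$ with $\mathcal E(n,N)\le\epsilon$.

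**THEOREM 1.1.** *(a) For all $N\ge1$,*

$$\Big(1-11\big(N/n\big)^{1/4}\Big)\frac{n}{\sqrt2\,N}\le\mathcal E(n,N)\le\frac{n}{\sqrt2\,N}.$$

*(b) There are absolute constants $C_1,C_2>0$ such that, for $\nu\ge18$ and $0<\epsilon\le n$,*

$$C_1\,n\log(1+1/\epsilon)\le N(\epsilon)\le C_2\,n\log(1+1/\epsilon).$$

The order $n/\epsilon$ is thus optimal exactly as long as $\epsilon$, the error summed over all pixels, stays bounded away from zero.

Lower bounds of order $1/N$ are known for linear equations [8], for bilinear saddle point problems [12], and for sums of functions with proximal oracles [16]. Exact results for Douglas–Rachford projection oracles appear in [17]. In these works the adversary chooses the operator or the functions, whereas $J$ is fixed and is not invariant under rotations. Known objectives are treated in [6], for a nonconvex quadratic, and in [4], for oracles weaker than the projector. The classical $n\log(1/\epsilon)$ lower bounds [10, 2] concern local oracles, and a projector is not local. On the positive side, $O(1/\epsilon)$ projections suffice for any Lipschitz convex objective [14].

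Our main contribution is the two lower bounds, which to our knowledge are new. The upper bounds combine known tools, credited where they are used.

The paper is organized as follows:

- Section 2 defines the class of methods.
- Section 3 proves the upper bounds.
- Section 4 proves the lower bound with the sharp constant.
- Section 5 proves the lower bound for high precisions.
- Section 6 treats strongly convex data terms.
- Section 7 discusses randomized methods and the limits of the results.

## 2. Notations and definitions.

### 2.1. Notations.

As in [15], $X=\mathbb R^n$, $Y=X\times X$, and $|\cdot|_p$ is the $l^p$-norm. For $q\in Y$, $\|q\|_p$ is the $l^p$-norm of the Euclidean lengths $|q_i|_2$. The operator $\nabla$ uses forward differences, set to zero across the border, and $\operatorname{div}=-\nabla^*$. One has $\|\nabla u\|_2^2<8|u|_2^2$ for $u\neq0$. With $\mathcal B=\{q:\|q\|_\infty\le1\}$,

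$$J(u)=\max_{q\in\mathcal B}\langle\nabla u,q\rangle .$$

We write $\bar u$ for a solution, $\mathbf 1$ for the vector of ones, $1_P$ for the characteristic function of $P$, and $e_j$ for the coordinate vectors.

### 2.2. Definitions and classical facts.

**DEFINITION 2.1** (Method). *A method with $N$ projections chooses $z_1,\dots,z_N\in X$ and receives $\Pi_K(z_k)$ after each choice. It then returns $\hat u$. Each $z_k$, and $\hat u$, is an arbitrary function of the previous answers. The error is $J(\hat u)-J(\bar u)$ if $\hat u\in K$, and $+\infty$ otherwise.*

**DEFINITION 2.2** (Optimal precision). *$\mathcal E(n,N)$ is the infimum over methods of the supremum of the error over nonempty closed convex sets $K\subset[0,1]^n$.*

We use two classical inequalities.

- (Grünbaum [5].) A half-space whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e<0.633$ of its volume.
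- (Šidák [13].) For a centered Gaussian measure, the measure of an intersection of symmetric slabs is at least the product of their measures.

## 3. Two schemes for a general convex constraint.

### 3.1. A primal-dual step.

Both schemes use the step of Chambolle and Pock [3], in the metric of He and Yuan [7]. Set $\tau=1/\sqrt{32}$ and

$$Q(v,p)=|v|_2^2-2\tau\langle\nabla v,p\rangle+8\tau^2\|p\|_2^2 .$$

This form is positive definite on $X\times Y$. We denote its scalar product by $\langle\cdot,\cdot\rangle_Q$. For $\xi=(v,p)$, define $T\xi=(x,q')$ by

$$x=\Pi_K(v+\tau\operatorname{div}p),\qquad q'=\Pi_{\mathcal B}\Big(p+\frac{\nabla(2x-v)}{8\tau}\Big).$$

**LEMMA 3.1.** *For $q\in\mathcal B$ and $\zeta=(\bar u,q)$,*

$$\langle\xi-T\xi,T\xi-\zeta\rangle_Q\ge\tau\big(\langle\nabla x,q\rangle-\langle\nabla\bar u,q'\rangle\big).$$

*This remains true if $q'$ is replaced by $q$ throughout.*

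*Proof.* The left side minus the right side equals

$$\langle v+\tau\operatorname{div}p-x,\,x-\bar u\rangle+\langle8\tau^2(p-q')+\tau\nabla(2x-v),\,q'-q\rangle .$$

Both terms are nonnegative by the projection theorem. The second vanishes if $q'=q$. □

Let $\xi_1=(\frac12\mathbf 1,0)$. Since $|\bar u-\frac12\mathbf 1|_2^2\le n/4$, every such $\zeta$ satisfies

$$Q(\xi_1-\zeta)\le n/2-2\tau\langle\nabla\bar u,q\rangle\le n. \tag{3.1}$$

### 3.2. Moderate precisions.

The first scheme is that of [3] with relaxation parameter 2. Apart from the projection, an iteration costs $O(n)$ operations.

**PROPOSITION 3.2.** *Set $(x_k,q_k)=T\xi_k$ and $\xi_{k+1}=2T\xi_k-\xi_k$. Then $\hat u=\frac1N\sum_{k=1}^Nx_k$ has error at most $n/(\sqrt2N)$.*

*Proof.* Choose $q\in\mathcal B$ with $\langle\nabla\hat u,q\rangle=J(\hat u)$. Since $q_N$ does not affect $\hat u$, we may replace it by $q$. Sum the identities

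$$Q(\xi_k-\zeta)-Q(\xi_{k+1}-\zeta)=4\langle\xi_k-T\xi_k,T\xi_k-\zeta\rangle_Q .$$

Lemma 3.1 and (3.1) give

$$4\tau\big(NJ(\hat u)-(N-1)J(\bar u)-\langle\nabla\bar u,q\rangle\big)\le n/2-2\tau\langle\nabla\bar u,q\rangle .$$

As $\langle\nabla\bar u,q\rangle\le2J(\bar u)$, we obtain $4\tau N(J(\hat u)-J(\bar u))\le n/2$. □

### 3.3. High precisions.

The second scheme is of theoretical interest only. It uses $T$ to produce cuts in the method of centroids. We bound volumes through Šidák's inequality, a device due to Gluskin, and recover the output from a certificate as in [9].

**PROPOSITION 3.3.** *If $N\ge73n$, then $\mathcal E(n,N)\le12\,e^{-N/(23n)}$.*

*Proof.* We work in the Euclidean space $(X\times Y,Q)$, of dimension $D=3n$. The initial body is the ball of center $\xi_1$ and radius $2\sqrt n$.

At step $k$, let $\xi_k$ be the centroid of the current body and $(x_k,q_k)=T\xi_k$. If $T\xi_k=\xi_k$, then $x_k$ is optimal by Lemma 3.1. Otherwise write $\xi_k-T\xi_k=\delta_kg_k$, with $\delta_k>0$ and $Q(g_k)=1$. Keep the points $y$ of the body such that $\langle g_k,\xi_k-y\rangle_Q\ge0$.

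Set $\gamma=\frac5{\sqrt3}e^{-N/(15D)}$, so that $\gamma\sqrt D\le\sqrt n$. We claim that no $\zeta$ with $Q(\zeta-\xi_1)\le n$ satisfies $\langle g_k,\xi_k-\zeta\rangle_Q\ge\gamma$ for all $k$.

Otherwise the final body contains $\zeta+Z$, where $Z$ is the intersection of the cube $[-\gamma,\gamma]^D$, in an orthonormal basis, with the $N$ slabs $|\langle g_k,y\rangle_Q|\le\gamma$. For the Gaussian measure of covariance $\gamma^2\mathrm{Id}$, the set $Z$ has measure at least $0.68^{N+D}$. The initial ball has volume at most $(8\pi e/3)^{D/2}$. Hence

$$(2\pi\gamma^2)^{D/2}\,0.68^{N+D}\le\operatorname{vol}Z\le0.633^N(8\pi e/3)^{D/2}.$$

This gives $\gamma\le\frac{4.9}{\sqrt3}\,0.931^{N/D}$, contrary to the choice of $\gamma$.

By the minimax theorem, there are convex weights $\theta_k$ such that $\sum_k\theta_k\langle g_k,\xi_k-\zeta\rangle_Q\le\gamma$ whenever $Q(\zeta-\xi_1)\le n$. By (3.1) and Lemma 3.1, for all $q\in\mathcal B$,

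$$\tau\sum_k\frac{\theta_k}{\delta_k}\big(\langle\nabla x_k,q\rangle-J(\bar u)\big)\le\sum_k\theta_k(\gamma-\delta_k)\le\frac{\gamma^2}4\sum_k\frac{\theta_k}{\delta_k}.$$

The mean of the $x_k$ with weights proportional to $\theta_k/\delta_k$ therefore has error at most $\gamma^2/(4\tau)\le12e^{-N/(23n)}$. □

## 4. A sharp lower bound for moderate precisions.

Define

$$n_N=\max_{s\ge6,\ s\text{ even}}(s-4)^2\big(\lfloor\nu/s\rfloor^2-3N\big). \tag{4.1}$$

**THEOREM 4.1.** *For all $N\ge1$, $\mathcal E(n,N)\ge n_N/(\sqrt2N)$.*

For a $1024\times1024$ image and $N=100$, the choice $s=20$ already gives $n_N>0.56\,n$.

### 4.1. How to find an $l^1$-norm inside the total variation?

Take $m\le\lfloor\nu/s\rfloor^2$ disjoint cells of size $s\times s$, with $s\ge6$ even. In the coordinates of cell $j$, the *plateau* is $P_j=\{2,\dots,s-1\}^2$ and the *core* is $\{3,\dots,s-2\}^2$. Let $E_j$ be the set of core pixels whose coordinates have an even sum.

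An image supported in the core has its gradient supported in $\{2,\dots,s-2\}^2$, where $\nabla1_{P_j}$ vanishes. The gradient of $1_{P_j}$ is supported in the cell. Thus $J$ is additive over all these pieces.

Let $\varphi_j=1_{P_j}/(s-2)$. Let $\psi_j$ be the checkerboard with values $\pm1/(s-4)$ on the core. These $2m$ images are orthonormal. Writing $[a,b]=\sum_j(a_j\varphi_j+b_j\psi_j)$, we have

$$J([a,b])=\kappa_0|a|_1+\kappa|b|_1, \tag{4.2}$$

where $\kappa_0=J(\varphi_j)$ and $\kappa=J(\psi_j)$. The inequalities $|g|_1/\sqrt2\le|g|_2\le|g|_1$ in $\mathbb R^2$ give

$$\sqrt8\le\kappa_0\le4,\qquad\kappa\ge\sqrt8\,(s-4),\qquad J(1_{E_j})\ge\sqrt2\,(s-4)^2. \tag{4.3}$$

### 4.2. How to replace rotations?

The usual resisting oracle [10] rotates the problem away from the queries. We use instead a walk in the cube, based on the vertex argument of Beck and Fiala [1].

**LEMMA 4.2.** *Let $m>3N$ and $h^2=(m-3N)/N$. Suppose that two vectors of $\mathbb R^m$ are revealed at each step $k=1,\dots,N$. One can choose $d_k$ at step $k$ so that:*

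- *$|d_k|_2=h$, and $w_k=d_1+\dots+d_k$ belongs to $[-1,1]^m$;*
- *$d_k$ is orthogonal to $\mathbf 1$, to $d_1,\dots,d_{k-1}$, and to all vectors revealed so far.*

*Proof.* Set $w_0=0$. The orthogonality conditions define a subspace $W$ of codimension at most $3k$, and $w_{k-1}\perp W$. A vertex $w_{k-1}+d$ of the polytope $(w_{k-1}+W)\cap[-1,1]^m$ has at least $m-3k$ coordinates equal to $\pm1$. Hence $|d|_2^2\ge m-3k-(k-1)h^2\ge h^2$. Take $d_k=hd/|d|_2$. □

### 4.3. Proof of Theorem 4.1.

We may assume $n_N>0$. Take $s$ optimal in (4.1), and $m=\lfloor\nu/s\rfloor^2$. For $a,b\in[-1,1]^m$, define

$$\mathcal I(a,b)=\sum_j\frac{1+a_j}2\,1_{E_j}+\frac{1+b_j}2\,1_{P_j\setminus E_j}\ \in[0,1]^n .$$

If $b\perp\mathbf 1$, then

$$J(\mathcal I(a,b))=\tfrac m2J(1_{P_1})+\tfrac12J(1_{E_1})\,|a-b|_1. \tag{4.4}$$

Let $x_0=\mathcal I(0,0)$. When the method asks $z_k$, reveal to Lemma 4.2 the vector of the sums of $z_k-x_0$ over the sets $E_j$, and the vector of its sums over the sets $P_j\setminus E_j$. With the convention $w_{N+1}=w_N$, set

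$$x_k=\mathcal I(w_k,w_{k-1}),\qquad K_k=\operatorname{conv}\{x_1,\dots,x_k\},\qquad1\le k\le N+1.$$

Answer the query with $y_k=\Pi_{K_k}(z_k)$.

The increment $\Delta_l=x_l-x_{l-1}$ carries $d_l/2$ on the sets $E_j$ and $d_{l-1}/2$ on the sets $P_j\setminus E_j$, where $d_0=d_{N+1}=0$. The increments are therefore pairwise orthogonal. For $l>k$, $\Delta_l$ is also orthogonal to $z_k-x_0$, and hence to $z_k-y_k$. Consequently

$$\langle z_k-y_k,x_l-y_k\rangle=\langle z_k-y_k,x_k-y_k\rangle\le0\qquad(l>k).$$

All the answers are thus correct both for $K=K_N$ and for $K=K_{N+1}$.

If $\hat u\notin K_N$, the error on $K_N$ is infinite. Otherwise $\hat u=\sum_{k\le N}\lambda_kx_k$ with convex weights. Then $\hat u=\mathcal I(a,b)$ with $a-b=\sum_k\lambda_kd_k$, so that

$$|a-b|_1\ge\langle w_N,a-b\rangle=h^2 .$$

By (4.3) and (4.4), the error on $K_{N+1}$ is at least

$$J(\hat u)-J(x_{N+1})\ge(s-4)^2h^2/\sqrt2=n_N/(\sqrt2N).\qquad\square$$

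*Proof of Theorem 1.1(a).* The upper bound is Proposition 3.2. For the lower bound, let $\theta=(N/n)^{1/4}$. We may assume $\theta\le1/11$. Take $s$ even with $1/\theta\le s\le1/\theta+2$. Since $1/\nu\le\theta^2$,

$$\frac{n_N}n\ge1-\frac8s-\frac{2s}\nu-\frac{3Ns^2}n\ge1-11\theta.\qquad\square \tag{4.5}$$

## 5. A lower bound for high precisions.

The previous construction runs out of orthogonal directions when $N$ is of order $n$. To go further, we must use the same coordinates again at smaller scales, and a projection must not reveal these scales in advance.

**THEOREM 5.1.** *For $\nu\ge18$ and $N\ge1$, $\mathcal E(n,N)\ge2^{-9-15000N/n}$.*

We build $K$ from a matrix game whose strategies are arranged in levels. A projection computes an equilibrium of this game. At each level, the weight that one player puts on certain strategies, called leaders, makes leaders more attractive to the other player. This feedback keeps the later levels out of the equilibrium.

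### 5.1. Construction of the constraint.

**Coordinates.** Take $s=6$ and $m=6\ell$ cells, where $\ell=\lfloor\lfloor\nu/6\rfloor^2/6\rfloor\ge n/600$. Let $H=\{v\in\mathbb R^m:v\perp\mathbf 1\}$ and $U=\{v\in H:|v|_\infty\le3/4\}$. We identify $(v,r,t)\in H\times\mathbb R^m\times\mathbb R$ with the image $[(2+t/m)\mathbf 1+v,\ r]$. In these coordinates, distances are given by the quadratic form $|v|_2^2+|r|_2^2+t^2/m$.

If $v\in U$, $|r|_\infty\le1/2$ and $|t|\le1$, the image belongs to $[0,1]^n$, and

$$J=2\kappa_0m+\kappa_0t+\kappa|r|_1,\qquad\kappa\ge\kappa_0\ge2. \tag{5.1}$$

The set $K$ will lie in this affine space, so we may replace each query by its orthogonal projection on the space.

**Levels and phases.** There are $L=N+1$ levels. Level $k$ belongs to phase $i=\lfloor(k-1)/\ell\rfloor$, and the last phase is $I=\lfloor N/\ell\rfloor$. Set

$$\rho=\frac1{64},\quad h_i=\frac{\rho^i}8,\quad b_i=\frac{\rho^{2i}}8,\quad\delta=\frac{b_I}{16L},\quad\eta=\frac{b_I}{2(I+1)} .$$

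At level $k$ the adversary selects two indices $j_k,j_k'$. No index is selected twice in one phase, so a full phase selects $m/3$ indices. Let $\omega_i\in H$ equal $-1$ on the indices selected in phase $i$, and $1/2$ elsewhere. To define $\omega_I$, complete the selected set arbitrarily to $m/3$ indices.

Set $c_0=0$ and $c_{i+1}=c_i+h_i\omega_i$. Then $c_i\in H$ and $|c_i|_\infty\le1/7$. For $v\in H$ let

$$y_{i,j}(v)=\frac{v_j-c_{i,j}}{h_i},\qquad\mu_i(v)=\max_jy_{i,j}(v)\ge0 .$$

Note that

$$y_{i,j}=\omega_{i,j}+\rho\,y_{i+1,j}. \tag{5.2}$$

**Strategies.** Each strategy $\alpha$ carries an affine function $g_\alpha(v)=g_\alpha(0)+\langle a_\alpha,v\rangle$ on $H$, with $a_\alpha\in H$. Level $k$, in phase $i$, has the following strategies.

| Kind | Index $j$ | Function |
|---|---|---|
| cover | every $j$ | $b_i(\frac18+y_{i,j})+(L-k)\delta$ |
| pick | $j_k$ and $j_k'$ | $b_i(\frac18+y_{i,j})+(L-k+1)\delta$ |
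| guard (only at the first level of a phase) | every $j$ | $b_i(2y_{i,j}-2)$ |

Picks and guards are called *leaders*. A last strategy $*$ has level $L+1$ and $g_*=0$.

Set $B_k=\frac34b_i$, and define an antisymmetric matrix $S$ as follows. Let $\alpha$ have level $k\le L$.

- If $\beta$ has a higher level, then $S(\alpha,\beta)=B_k$ when $\alpha$ is a leader, and $S(\alpha,\beta)=-B_k$ when $\alpha$ is a cover.
- Within level $k$, $S(\text{leader},\text{cover})=B_k$. Between two leaders, or two covers, $S=0$.

**The sets.** For $k\le L+1$, let $K_k$ be the set of $(v,r,t)$ with $v\in U$ and $t\le3\eta$ for which there are convex weights $\lambda$ on the strategies of level at most $k$ such that

$$r=-\eta\sum_\beta\lambda_\beta a_\beta,\qquad t\ge\eta\Big[g_\alpha(v)+\sum_\beta\lambda_\beta\big(S(\alpha,\beta)-g_\beta(0)\big)\Big] \tag{5.3}$$

for all $\alpha$ of level at most $k$. The constraint is $K=K_{L+1}$.

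On $U$ we have $|g_\alpha|\le2.1$. Moreover $|g_\beta(0)|\le0.6$ and $|S|\le0.1$, so the bracket in (5.3) lies in $(-3,3)$. Thus $|t|\le3\eta$ and $|r|_\infty\le2\eta$ on $K_k$. Each $K_k$ is a nonempty polytope in $[0,1]^n$, and it depends only on the indices selected up to level $k$.

### 5.2. Properties of the game.

Fix a level $k\le L$, in phase $i$. Call *inner* the covers of level $k$ and all strategies of higher level. Let $M_k=b_i(\frac18+\mu_i)+(L-k)\delta$, the maximum of the functions of the covers of level $k$.

**LEMMA 5.2.**

*(i) If $\gamma$ is not inner, $S(\beta,\gamma)$ is the same for all inner $\beta$.*

*(ii) If $\alpha$ is a leader of level at most $k$ and $\beta$ is inner, then $S(\alpha,\gamma)\ge S(\beta,\gamma)$ for all $\gamma$. The difference is $B_k$ when $\alpha$ and $\gamma$ are leaders of level $k$.*

*(iii) If $\beta$ is inner, then $g_\beta\le M_k$ on $H$.*

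*(iv) Let $i'<i''\le I+1$ and $\mu_{i''}(v)\le3$. Every $\alpha$ of phase $i'$ satisfies $g_\alpha(v)+S(\alpha,*)\le-b_{i'}/64$.*

*Proof.* Item (i) follows from the definition of $S$.

For (ii), let $k'$ be the level of $\alpha$. If $\gamma$ has a lower level, the two sides are equal. If $\gamma$ is a leader of level $k'$, they are $0$ and $-B_{k'}$. Otherwise $S(\alpha,\gamma)=B_{k'}\ge|S(\beta,\gamma)|$.

Item (iii) is clear for $*$ and within phase $i$. By (5.2), $\mu_{i+1}\le(\mu_i+1)/\rho$, whence

$$b_{i+1}(\tfrac18+2\mu_{i+1})\le b_i(\tfrac{\rho^2}8+2\rho+2\rho\mu_i)\le b_i(\tfrac18+\mu_i).$$

This proves (iii) for phase $i+1$, and by induction for the later phases.

For (iv), descending induction in (5.2) gives $y_{i',j}(v)\le\omega_{i',j}+3\rho$. Also $L\delta\le b_{i'}/16$. Hence $(g_\alpha(v)+S(\alpha,*))/b_{i'}$ is at most

- $\frac18+\frac12+3\rho+\frac1{16}-\frac34=-\frac1{64}$ for a cover;
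- $\frac18-1+3\rho+\frac1{16}+\frac34=-\frac1{64}$ for a pick;
- $1+6\rho-2+\frac34<-\frac1{64}$ for a guard. □

### 5.3. Why does a projection reveal only one level?

**PROPOSITION 5.3.** *Let $z=(\tilde v,\tilde r,\tilde t)$. Suppose that $j_k$ maximizes $(\tilde v-c_i)_j$ among the indices not yet selected in phase $i$, and that $j_k'$ maximizes $(\tilde tc_i/m-\tilde r)_j$ among those that then remain. Then $\Pi_K(z)=\Pi_{K_k}(z)$, whatever the later selections.*

*Proof.* **1. Optimality conditions.** Computing $(v,r,t)=\Pi_{K_k}(z)$ is a convex quadratic program in $(v,\lambda,t)$. Let $\pi_\alpha\ge0$ be multipliers of the inequalities (5.3), and $\Theta=\sum_\alpha\pi_\alpha$. For strategies of any level, define

$$R(\alpha)=g_\alpha(v)+\sum_\beta\lambda_\beta S(\alpha,\beta),\qquad C(\beta)=G_\beta+\sum_\alpha\pi_\alpha S(\beta,\alpha),$$

where $G_\beta=\Theta g_\beta(0)+\langle a_\beta,r-\tilde r\rangle$. The Karush–Kuhn–Tucker conditions imply:

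- (a) $\tilde v-v-\eta\sum_\alpha\pi_\alpha a_\alpha$ is normal to $U$ at $v$.
- (b) Among strategies of level at most $k$, $\pi$ is carried by maximizers of $R$, and $\lambda$ by maximizers of $C$.
- (c) If $\Theta>0$, then $\Theta=(t-\tilde t)/m$, because a tight inequality in (5.3) forces $t<3\eta$.

Extend $\pi$ and $\lambda$ by zero. They satisfy the optimality conditions for $\Pi_K(z)$ provided that the strategies of level above $k$ increase neither $\max R$ nor $\max C$. We prove this.

If $\Theta>0$, let $q$ be the orthogonal projection of $(r-\tilde r)/\Theta$ on $H$, so that $G_\beta=\Theta g_\beta(q)$. By (iii), the maximum of $G_\beta$ over inner $\beta$ is attained at a cover of level $k$. By continuity in $\Theta$, this also holds if $\Theta=0$.

**2. A reduction.** Say that $R$ is *settled* if some leader $\alpha$ of level at most $k$ has $R(\alpha)>R(\beta)$ for all inner $\beta$. Use the same term for $C$.

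Suppose $R$ is settled. Then the later levels do not increase $\max R$, and $\pi$ vanishes on inner strategies. By (i), the maximum of $C$ over inner strategies is then attained at a cover of level $k$. So the later levels do not increase $\max C$ either. The same argument applies if $C$ is settled. We now assume that neither is settled, and derive a contradiction.

**3. Localization.** If $\mu_i(v)>3$, a guard of phase $i$ has $g_\alpha(v)>M_k(v)$. If an index maximizing $v-c_i$ has been selected in phase $i$ at a level at most $k$, its pick has $g_\alpha(v)\ge M_k(v)+\delta$. In both cases $R$ would be settled, by (ii) and (iii). Hence $\mu_i(v)\le3$, and no maximizing index has been so selected.

Let $j$ be a maximizing index. We have $v_{j_k}\le\frac17+\frac38<\frac34$ and $v_j\ge-\frac17$, so $e_{j_k}-e_j$ is a feasible direction in $U$. By (a) and the choice of $j_k$,

$$0<(v-c_i)_j-(v-c_i)_{j_k}\le\eta\sum_\alpha\pi_\alpha\langle a_\alpha,e_{j_k}-e_j\rangle. \tag{5.4}$$

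In particular $\Theta>0$.

The argument used for $R$ now applies to $C/\Theta$. It shows that $\mu_i(q)\le3$, and that no index maximizing $q-c_i$ has been so selected. Let $j'$ be a maximizing index. By (c),

$$r-\tilde r-\Theta c_i=r+(\tilde tc_i/m-\tilde r)-tc_i/m .$$

The choice of $j_k'$, with $|t|\le3\eta$ and $|c_i|_\infty\le1/7$, gives

$$\Theta\big[(q-c_i)_{j'}-(q-c_i)_{j_k'}\big]\le\eta\sum_\beta\lambda_\beta\langle a_\beta,e_{j_k'}-e_{j'}\rangle+\frac\eta m. \tag{5.5}$$

**4. Earlier phases carry no weight.** By (b), $(\pi/\Theta,\lambda)$ is an equilibrium of the zero-sum game with payoff $g_\alpha(v)+S(\alpha,\beta)-g_\beta(q)$, played on the levels at most $k$. Let $(\pi^\circ,\lambda^\circ)$ be an equilibrium of its restriction to phase $i$.

By (iv), every $\alpha$ of an earlier phase has $g_\alpha(v)+\sum_\beta\lambda^\circ_\beta S(\alpha,\beta)<-B_k$. For a best cover of level $k$, this quantity is at least $-B_k$. The same holds for the other player, with $q$ and $\pi^\circ$.

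Thus $(\pi^\circ,\lambda^\circ)$ is an equilibrium of the whole game, and no strategy of an earlier phase is a best response to it. In a zero-sum game, every optimal strategy is a best response to every optimal strategy of the opponent. So $\pi$ and $\lambda$ are carried by phase $i$.

**5. The feedback.** Covers of one level have identical rows in $S$, and so do guards of one level. By (b), such a strategy has $\pi_\alpha>0$ only if its index maximizes $v-c_i$, and $j_k$ does not. Hence the only strategy with index $j_k$ that $\pi$ can charge is the pick of level $k$. The same holds for $\lambda$ and $j_k'$.

Let $\bar\pi$ and $\bar\lambda$ be the total weights of the leaders of level $k$. Each $g_\alpha$ is an increasing function of its own coordinate, with slope $\rho^i\le1$ for the picks and covers of phase $i$. The right sides of (5.4) and (5.5) are therefore at most $\eta\bar\pi$ and $\eta(\bar\lambda+1/m)$.

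Let $\alpha$ and $\alpha'$ be the picks of level $k$ with indices $j_k$ and $j_k'$. By (ii) and (iii), every inner $\beta$ satisfies

$$R(\alpha)-R(\beta)\ge\delta-\eta\bar\pi+B_k\bar\lambda,\qquad C(\alpha')-C(\beta)\ge B_k\bar\pi-\eta(\bar\lambda+1/m).$$

Neither right side is positive, since neither $R$ nor $C$ is settled. Consequently

$$B_k^2\bar\lambda+B_k\delta\le\eta B_k\bar\pi\le\eta^2\bar\lambda+\eta^2/m .$$

However $\eta\le B_k$, and $L\le(I+1)m/6$ gives $mB_k\delta\ge\frac9{32}b_I^2/(I+1)>\eta^2$. This is a contradiction. □

### 5.4. End of the proofs.

*Proof of Theorem 5.1.* At query $k\le N$, select $j_k,j_k'$ as in Proposition 5.3 and answer $\Pi_{K_k}(z_k)$. Select the indices of level $L$ by treating the output as a last query. All answers are correct for $K$.

Let $c=c_{I+1}$. By (iv), $g_\beta(c)\le S(*,\beta)$ for every strategy $\beta$. Putting all the weight on $*$ in (5.3) shows that $(c,0,0)\in K$.

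Suppose that the output $(v,r,t)$ belongs to $K$, with weights $\lambda$. By the choice of $j_L$, some pick $\alpha$ of phase $I$ has an index maximizing $v-c_I$. Thus $g_\alpha(v)\ge b_I/8$. By (ii), $S(\alpha,\beta)\ge S(*,\beta)\ge g_\beta(c)$ for all $\beta$. Therefore

$$t+|r|_1\ge t+\langle c,r\rangle\ge\eta\Big[g_\alpha(v)+\sum_\beta\lambda_\beta\big(S(\alpha,\beta)-g_\beta(c)\big)\Big]\ge\frac{\eta b_I}8 .$$

By (5.1), the error is at least $\eta b_I/4\ge2^{-9-25I}$. Finally $I\le600N/n$. □

*Proof of Theorem 1.1(b).* The upper bound follows from Proposition 3.2 when $\epsilon\ge1$, and from Proposition 3.3 when $\epsilon<1$.

Part (a) gives $N(\epsilon)\ge\min\{22^{-4}n,\ n/(2\sqrt2\,\epsilon)\}$, which proves the lower bound for $\epsilon\ge2^{-18}$. For smaller $\epsilon$, Theorem 5.1 gives $N(\epsilon)\ge n\log_2(1/\epsilon)/30000$. □

## 6. The Lagrangian problem with a strongly convex data term.

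Consider the minimization of $\phi=J+F$, where $F-\frac\sigma2|\cdot|_2^2$ is closed, proper and convex. In this normalization, the dual scheme of [15, Proposition 6.2] has error at most $16n/(\sigma N(N+1))$ after $N$ evaluations of $\nabla F^*$.

We allow more general calls. Given $\alpha\ge0$ and $y\in X$, a *proximal call* returns the minimizer of $F(u)+\frac\alpha2|u|_2^2-\langle y,u\rangle$. The case $\alpha=0$ gives $\nabla F^*(y)$.

**THEOREM 6.1.** *For every deterministic method that accesses $F$ through $N\ge1$ proximal calls, there is a data term $F=\frac\sigma2|\cdot-f|_2^2+\chi_V$, where $\chi_V$ is the indicator function of an affine space, such that*

$$\phi(\hat u)-\phi(\bar u)\ge\frac{n_N}{\sigma N(N+1)} .$$

Up to an additive constant, these are weighted $l^2$ data terms of the kind treated in [15], with an orthogonal transform and weights in $\{\sqrt{\sigma/2},\infty\}$. By (4.5), when $1\ll N\ll n$ no deterministic method saves more than a factor $4+o(1)$ in the number of calls.

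*Proof.* Assume $n_N>0$, and take $s,m,h$ as in Section 4.3. Set $\gamma=\kappa h/(2\sigma)$ and $f=[\Lambda\mathbf 1,0]$, where $\Lambda$ is large in terms of $\gamma$ and $N$. A call returns $\Pi_V(z)$, with $z=(\sigma f+y)/(\sigma+\alpha)$.

At call $k$, reveal to Lemma 4.2 the coordinates of $z_k-f$ on the $\varphi_j$ and on the $\psi_j$. For $i\le N$, set $\vartheta_i=\sqrt{(i+1)/i}$ and

$$p_i^+=\frac{[\vartheta_id_i,\ d_i]}{(2i+1)h},\qquad p_i^-=\frac{[d_i/\vartheta_i,\ -d_i]}{(2i+1)h}.$$

After the last call, choose a unit vector $d$ orthogonal to $\mathbf 1$, to the $d_i$, and to the $\varphi$-coordinates of all the $z_k-f$. This is possible because $m>2N+1$. Set $p_{N+1}^+=\pm[d,0]/\sqrt{N+1}$. All these vectors are pairwise orthogonal. Define

$$\Delta_1=p_1^+,\qquad\Delta_i=p_{i-1}^-+p_i^+\quad(2\le i\le N+1),$$

$$V=f+\gamma\Delta_1+\operatorname{span}\{\Delta_2,\dots,\Delta_{N+1}\}.$$

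For $i>k$, $\Delta_i$ is orthogonal to $z_k-f$. The $k$-th answer thus depends only on $d_1,\dots,d_k$. In particular, no answer depends on the sign in $p_{N+1}^+$.

Let $g=[0,2w_N/h]$. By (4.2), for $f+\gamma x\in V$,

$$\phi(f+\gamma x)\ge J(f)+\sigma\gamma^2\big(\langle g,x\rangle+\tfrac12|x|_2^2\big). \tag{6.1}$$

Equality holds at $\bar x=\sum_i\Delta_i$, because its $\psi$-coordinates vanish and $\Lambda$ is large. Direct computation gives

$$|p_i^+|_2^2+\langle g,p_i^+\rangle=\frac1i\quad(i\le N+1),\qquad|p_i^-|_2^2+\langle g,p_i^-\rangle=-\frac1{i+1}\quad(i\le N).$$

Hence $\langle\bar x+g,\Delta_i\rangle=0$ for $i\ge2$. So $\bar x$ minimizes the right side of (6.1), and $\bar u=f+\gamma\bar x$.

For one of the two signs, $|\hat u-\bar u|_2^2\ge\gamma^2/(N+1)$. Strong convexity and (4.3) then give

$$\phi(\hat u)-\phi(\bar u)\ge\frac{\kappa^2h^2}{8\sigma(N+1)}\ge\frac{n_N}{\sigma N(N+1)}.\qquad\square$$

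## 7. Discussion.

### 7.1. Does randomization help?

Let $\mathcal K$ be the class of nonempty closed convex subsets of the ball circumscribed about $[0,1]^n$. Proposition 3.2 holds on $\mathcal K$, with the same proof. On this class, and for fixed $N$, randomization does not improve the constant.

**PROPOSITION 7.1.** *Fix $N$ and let $n\to\infty$. Every randomized method with $N$ projections has expected error at least $(1-o(1))\,n/(\sqrt2N)$ on some $K\in\mathcal K$.*

The proof is in the appendix. We have not proved Theorem 1.1(b) for randomized methods.

### 7.2. Scope of the bounds.

The lower bounds concern methods designed for a general constraint. They do not restrict algorithms that exploit an explicit description of a particular data term, such as graph cuts. The constants in Theorem 1.1(b) are far from optimal, and we do not determine the exact constant in Theorem 6.1.

## 8. Conclusion.

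For deterministic methods, minimizing the total variation over a general convex subset of $[0,1]^n$ requires a number of projections of order $n\log(1+1/\epsilon)$. When $1\ll\epsilon\ll n$, the scheme of [15] has the optimal order, and a relaxed primal-dual scheme attains the optimal constant. In that range, a further gain in the leading term must come from information on the constraint beyond its projector.

## 9. Appendix: proof of Proposition 7.1.

Take $s$ even with $s\sim n^{1/8}$, $m=\lfloor\nu/s\rfloor^2$ and $\varrho=n^{1/4}$. Form $N$ disjoint groups, each made of $\lfloor m/(2N)\rfloor$ pairs of cells. Let $d_k$ equal $\pm(1,-1)$ on each pair of group $k$, with independent uniform signs, and $0$ elsewhere. The $d_k$ are orthogonal to each other and to $\mathbf 1$. Their partial sums lie in $[-1,1]^m$, and $h^2=|d_k|_2^2\sim m/N$.

Define $x_k$ and $\Delta_k$ as in Section 4.3. Write $\Delta_l=p_l+p'_{l-1}$, where $p_l$ carries $d_l/2$ on the $E_j$ and $p'_l$ carries $d_l/2$ on the $P_j\setminus E_j$. Let $K_k$ be the convex hull of the balls of center $x_i$ and radius $(N+1-i)\varrho$, for $i\le k$. A homothety of ratio $1-o(1)$ about $\frac12\mathbf 1$ puts these sets in $\mathcal K$, so it suffices to argue with the $K_k$.

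Run the method with the answers $\Pi_{K_k}(z_k)$. Then $z_k$ is independent of $d_k,\dots,d_N$. Let $\zeta_k$ be the restriction of $z_k-x_0$ to the cells of groups $k,\dots,N$. Given $z_k$, for $l\ge k$, the variables $\langle\zeta_k,p_l\rangle$ and $\langle\zeta_k,p_l'\rangle$ are centered, with variance at most $s^2|\zeta_k|_2^2$. By Chebyshev's inequality, with probability at least $1-32N^2s^2/\varrho^2=1-o(1)$, each of them is at most $\varrho|\zeta_k|_2/4$ in absolute value. We work on this event.

Let $x\in\operatorname{conv}\{x_1,\dots,x_k\}$. On the same cells, $z_k-x$ differs from $\zeta_k$ by a multiple of $p_k$. Since $|p_k|_2/\varrho\to\infty$, we have $|z_k-x|_2\ge|\zeta_k|_2/2$ for large $n$. Hence, for $l>k$,

$$\langle z_k-x,\Delta_l\rangle=\langle\zeta_k,\Delta_l\rangle\le\varrho\,|z_k-x|_2. \tag{9.1}$$

The set $K_{N+1}$ is the union of the convex combinations of its defining balls. Each such combination is obtained from a combination of the first $k$ balls by shifting the center by $\sum_{l>k}t_l\Delta_l$, with $t_l\ge0$, and reducing the radius by $\varrho\sum_{l>k}t_l$. By (9.1), this cannot bring the ball closer to $z_k$. All the answers are thus correct both for $K_N$ and for $K_{N+1}$.

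There are finitely many choices of signs. So either the expected error is infinite on one of the sets $K_N$, or $\hat u\in K_N$ almost surely on our event. In the second case $\hat u$ is within $N\varrho$ of $\operatorname{conv}\{x_1,\dots,x_N\}$. Since $J$ is $\sqrt{8n}$-Lipschitz, the computation of Section 4.3 gives

$$J(\hat u)-J(x_{N+1})\ge\frac{(s-4)^2h^2}{\sqrt2}-\sqrt{8n}\,N\varrho=(1-o(1))\frac n{\sqrt2N}.$$

Averaging over the signs ends the proof. □

## References.

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

[2] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. arXiv:1407.5144.

[3] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.*, 159, 2016.

[4] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

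[5] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

[6] H. Hamaguchi, N. Marumo, and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

[7] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5, 2012.

[8] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8, 1992.

[9] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35, 2010.

[10] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

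[12] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 2021.

[13] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

[14] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.

[15] P. Weiss, L. Blanc-Féraud, and G. Aubert. Efficient schemes for total variation minimization under constraints in image processing. *SIAM J. Sci. Comput.*, 31, 2009.

[16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[17] An exchange law and the cost of unknown angles for Douglas-Rachford projection oracles. Preprint, arXiv:2612.48343.
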